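# A Short Proof That Stationary Points of a Box Constrained Merit Function Solve the Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander and Martínez associated a smooth minimization problem with simple bounds to the variational inequality on a nonempty set defined by convex inequalities, linear equations and sign constraints. They proved that a stationary point yields a solution if the complementarity terms have exponent $p>1$ and the Jacobian of the Lagrangian at that point is positive definite on the null space of the equations. A short, self-contained proof of this theorem is given, which evaluates one directional derivative along two explicit feasible directions. The same argument covers the semidefinite case when $p>1$ and the linearized feasible set is bounded, and the definite case with $p=1$ under a linear independence condition.

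**Key words.** Variational inequalities, merit functions, simple bounds, feasible directions.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, let $g_1,\dots,g_m\in C^2(\mathbb R^n)$ be convex, and let $A\in\mathbb R^{q\times n}$, $b\in\mathbb R^q$. Write $g=(g_1,\dots,g_m)^T$ and $\bar x=(x_1,\dots,x_s)^T$. We assume throughout that the set

$$\Omega=\{x\in\mathbb R^n\mid g(x)\le0,\ Ax=b,\ \bar x\ge0\}\tag{1}$$

is nonempty. The variational inequality problem (VIP) asks for $x\in\Omega$ such that

$$\langle F(x),w-x\rangle\ge0\quad\text{for all }w\in\Omega.\tag{2}$$

A survey of this problem is (Ref. 1).

Andreani, Friedlander and Martínez (Ref. 2), building on work with linear constraints (Refs. 3–4), proposed to solve the VIP by minimizing a smooth residual of its Karush–Kuhn–Tucker system subject to simple bounds. Their main result, Theorem 2.2 of (Ref. 2), gives a local definiteness condition under which a stationary point of this residual yields a solution. Related results were later obtained for mixed and second-order cone complementarity problems (Refs. 5–6) and for other merit functions (Refs. 7–8); see also the review (Ref. 9). We know of no proof of that theorem shorter than the original one, and our comparison is with the original.

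The proof in (Ref. 2) introduces four vectors of multipliers for the bounds and combines the resulting optimality conditions through thirty numbered formulas. It obtains feasibility by splitting the constraints according to whether their slacks vanish and studying the signs of the $g_i$.

Our approach is to move $x$ and the slack variables together, so that the constraint residuals change in a prescribed way. The proof has the following features:

(a) It consists of two substitutions in one inequality. The first direction leaves the constraint residuals unchanged to first order, so their terms never enter the computation. The second has as derivative exactly the negative of those residuals, which produces a sum of squares at once.

(b) It needs no multipliers for the bounds, no partition of the constraints and no sign analysis of the $g_i$.

(c) It uses convexity once, to check that the second direction is feasible. The same check then gives (2), so no external result is invoked.

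Several ingredients are not ours. The $x$-components of the two directions are, up to scaling, the vectors by which the optimality conditions are multiplied in (Ref. 2). Our inequality (7) appears there as an identity with two more nonnegative terms. Testing stationarity against a well-chosen direction is customary for complementarity problems (Refs. 10–11). Obtaining a feasible direction from the residual of a least-squares multiplier estimate goes back to gradient projection (Ref. 12), and stepping to a point that satisfies the linearized constraints is familiar from sequential quadratic programming. The contribution here is the pairing with slack displacements, and the simplifications (a)–(c) that follow from it.

Section 2 contains the proof. In Section 3 we apply the argument to the companion results of (Ref. 2). Section 4 closes with some remarks.

**Notation.** The norm is Euclidean, and $g'(x)$ is the $m\times n$ Jacobian of $g$. For any $d\in\mathbb R^n$, $\bar d$ denotes its first $s$ coordinates. For $v\in\mathbb R^s$, $(v,0)$ is $v$ completed with zeros to a column of $\mathbb R^n$. The null space of $A$ is $N$. A matrix $H$, not necessarily symmetric, is positive definite (semidefinite) on $N$ if $d^THd>0$ ($\ge 0$) for all nonzero $d\in N$.

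## 2 Equivalence Result

Fix $\rho_1,\rho_2,\rho_3>0$ and $p\ge1$. For $x\in\mathbb R^n$, $y,z\in\mathbb R^m$, $u\in\mathbb R^q$ and $v\in\mathbb R^s$, define the residuals

$$r=F(x)+g'(x)^Ty+A^Tu-(v,0),\qquad r_1=z+g(x),\qquad r_2=Ax-b.$$

The minimization problem of (Ref. 2) is

$$\begin{aligned}\min\ \ &f=\|r\|^2+\rho_1\|r_1\|^2+\rho_2\|r_2\|^2+\rho_3\left[(y^Tz)^p+(\bar x^Tv)^p\right],\\ \text{s.t.}\ \ &\bar x\ge0,\ y\ge0,\ z\ge0,\ v\ge0.\end{aligned}\tag{3}$$

For noninteger $p$ we read $t^p$ as $|t|^p$. This changes nothing on the feasible set and makes $f$ a $C^1$ function everywhere.

A direction is *feasible* at a feasible point of (3) if all sufficiently short steps along it respect the bounds. Equivalently, it is nonnegative in each variable that is at its bound. The point is *stationary* if the derivative of $f$ along every feasible direction is nonnegative. For simple bounds, this is the same as the Karush–Kuhn–Tucker conditions of (3).

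At the point under consideration we write

$$G=g'(x),\qquad H=F'(x)+\sum_{i=1}^m y_i\nabla^2g_i(x),\qquad \sigma=p\rho_3(y^Tz)^{p-1},\qquad \tau=p\rho_3(\bar x^Tv)^{p-1},$$

with $\sigma=\tau=\rho_3$ if $p=1$. Thus $H$ is the Jacobian of $r$ with respect to $x$.

The following is Theorem 2.2 of (Ref. 2). There the hypothesis on $H$ is written $P^THP>0$, where the columns of $P$ are a basis of $N$.

**Theorem 2.1.** Let $p>1$, and let $(x,y,z,u,v)$ be a stationary point of (3) at which $H$ is positive definite on $N$. Then $f(x,y,z,u,v)=0$ and $x$ solves the VIP.

**Proof.** The gradients of $f$ in $u$, $y$ and $v$ are $2Ar$, $\ 2Gr+\sigma z$ and $-2\bar r+\tau\bar x$. Stationarity in these variables means that

$$Ar=0,\qquad 2Gr+\sigma z\ge0,\qquad -2\bar r+\tau\bar x\ge0,\tag{4}$$

$$y^T(2Gr+\sigma z)=0,\qquad v^T(-2\bar r+\tau\bar x)=0.\tag{5}$$

By the chain rule, stationarity in $(x,z)$ means that every feasible direction $(d,e)$ for these two variables satisfies

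$$2r^THd+2\rho_1r_1^T(Gd+e)+2\rho_2r_2^TAd+\sigma y^Te+\tau v^T\bar d\ \ge\ 0.\tag{6}$$

*First direction.* Take $d=-2r$ and $e=2Gr$. By (4), $e+\sigma z\ge0$ and $\bar d+\tau\bar x\ge0$, so this direction is feasible. We have $Gd+e=0$ and $Ad=0$, while (5) gives $y^Te=-\sigma y^Tz$ and $v^T\bar d=-\tau\bar x^Tv$. Hence (6) becomes

$$4r^THr+\sigma^2\,y^Tz+\tau^2\,\bar x^Tv\ \le\ 0.\tag{7}$$

Since $r\in N$, all three terms are nonnegative, so all vanish. Therefore $r=0$ and $y^Tz=\bar x^Tv=0$. As $p>1$, also $\sigma=\tau=0$.

*Second direction.* Let $w\in\Omega$ be arbitrary, and take $d=w-x$ and $e=-r_1-Gd$. This direction is feasible because, by the convexity of the $g_i$,

$$z+e=-g(x)-G(w-x)\ge-g(w)\ge0,\qquad \bar x+\bar d=\bar w\ge0.\tag{8}$$

Now $Gd+e=-r_1$ and $Ad=-r_2$, so (6) becomes

$$\rho_1\|r_1\|^2+\rho_2\|r_2\|^2\le0.$$

Thus $r_1=0$ and $r_2=0$, so that $f=0$ and $x\in\Omega$. Finally, for the same $w$, we now have $Gd=-e$ and $Ad=0$. Using $r=0$, $y^Tz=\bar x^Tv=0$ and (8), we get

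$$\langle F(x),w-x\rangle=y^Te+v^T\bar d=y^T(z+e)+v^T\bar w\ge0.\tag{9}$$

This is (2). $\square$

## 3 Related Sufficient Conditions

The derivation of (4)–(7) used no hypothesis on $H$ and is valid for all $p\ge1$. The companion results of (Ref. 2) therefore need only small changes in the proof. We begin with the semidefinite case.

**Theorem 3.1.** Let $p>1$, and let $(x,y,z,u,v)$ be a stationary point of (3) at which $H$ is positive semidefinite on $N$. If the polyhedron

$$L=\{w\in\mathbb R^n\mid g(x)+G(w-x)\le0,\ Aw=b,\ \bar w\ge0\}$$

is bounded, then $x$ solves the VIP.

**Proof.** By (7), $y^Tz=\bar x^Tv=0$, and so $\sigma=\tau=0$. Then (4) says that $d=-2r$ satisfies $Ad=0$, $Gd\le0$ and $\bar d\ge0$. Hence $w+td\in L$ for all $w\in L$ and $t\ge0$. The set $L$ is bounded, and it is nonempty because it contains $\Omega$, so $r=0$. The second direction of Theorem 2.1 now completes the proof. $\square$

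Theorem 2.3 of (Ref. 2) assumes that the larger set $\Upsilon=\{w\mid Aw=b,\ \bar w\ge0\}$ is bounded, and so it is contained in Theorem 3.1. Its additional hypothesis, definiteness on $\{d\in N\mid\bar d=0\}$, holds automatically, since this subspace is $\{0\}$ when $\Upsilon$ is nonempty and bounded.

When $p=1$, the last two terms of (6) survive the first step, and the second direction must be chosen to annihilate them.

**Theorem 3.2.** Let $p=1$, and let $(x,y,z,u,v)$ be a stationary point of (3) at which $H$ is positive definite on $N$. Assume that the rows of $A$, the gradients $\nabla g_i(x)$ with $z_i=0$, and the $j$-th coordinate vectors with $j\le s$ and $x_j=0$ form a linearly independent family. Then $x$ solves the VIP.

**Proof.** By (7), $r=0$ and $y^Tz=\bar x^Tv=0$. By linear independence, there exists $d$ such that

$$Ad=-r_2,\qquad [Gd]_i=-[r_1]_i\ \text{ if } z_i=0,\qquad d_j=0\ \text{ if } j\le s,\ x_j=0.$$

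Put $e=-r_1-Gd$. Then $(\bar d,e)$ vanishes in every coordinate in which $(\bar x,z)$ does. So $(d,e)$ is feasible and, by complementarity, $y^Te=v^T\bar d=0$. Now (6) gives $r_1=0$ and $r_2=0$. Thus $x\in\Omega$, and (8)–(9) apply to every $w\in\Omega$ as before. $\square$

This contains Theorem 2.4 of (Ref. 2), where the family is required to include the gradients of all the $g_i$.

Theorem 2.5 of (Ref. 2) combines the two relaxations, allowing both $p=1$ and semidefiniteness when $\Upsilon$ is bounded. We do not recover it, and the following example shows that it fails as stated in the authors' manuscript. Their other theorems discussed above are unaffected.

**Example 3.1.** Let $n=s=2$, $m=0$, $A=(1,1)$, $b=4$, $F\equiv(1,-1)^T$ and $p=\rho_2=\rho_3=1$. Consider the point $x=(2,2)^T$, $u=0$, $v=0$. There

$$\nabla_xf=0,\qquad\nabla_uf=0,\qquad\nabla_vf=(0,4)^T,$$

so the point is stationary. Moreover, $\Upsilon=\Omega$ is bounded, $H=0$, and the linear independence condition involves only the nonzero row of $A$. However, $\langle F(x),w-x\rangle=-4$ for $w=(0,4)^T\in\Omega$, so $x$ does not solve the VIP.

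## 4 Final Remarks

The proof of Theorem 2.1 separates the roles of the hypotheses. Definiteness of $H$ on $N$ makes the first direction one of descent unless $r=0$ and complementarity holds. The condition $p>1$ then removes the complementarity terms from the derivative. Convexity and $\Omega\ne\emptyset$ supply the second direction, which is one of descent unless the constraint residuals vanish.

Two further facts can be read from the argument, both for $p>1$:

(a) At a stationary point of (3) with $f>0$, the residual $r$ is a nonzero vector of $N$ with $r^THr\le0$. Indeed, (7) gives the inequality, and $r=0$ would lead to $f=0$ by the rest of the proof. So the residual itself shows that the hypothesis on $H$ fails.

(b) To reach $f=0$ in Theorem 2.1, convexity of the $g_i$ can be replaced by the assumption $L\ne\emptyset$, since every $w\in L$ makes the second direction feasible. In that case (9) holds for all $w\in L$, but $L$ need no longer contain $\Omega$, and (2) does not follow.
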